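\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stmt}[2]{\medskip\noindent\textbf{#1.} {\itshape #2}\medskip}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Temporal decorrelation by slow long-range excitation near the onset of
collective oscillations:\\ a model-independent criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Battaglia, Brunel and Hansel conjectured that long-range excitation destroys
the coherence of inhibition-induced rhythms quite generally. We prove a version
of this conjecture for two identical networks near a supercritical Hopf
bifurcation, coupled by slow excitatory synapses. Each network may be any smooth
finite system of delay equations. Apart from nondegeneracy, we only require that
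the onset of oscillations make the mean rate rise more steeply with the input.
For an open set of drives and synaptic parameters the pair then has a chaotic
attracting set. Along typical solutions the networks stay synchronized while
their correlograms follow a damped oscillation, up to an arbitrarily small
prescribed error, uniformly in the lag. The damping time is long, but finite in
the infinite network. The criterion is met by rate models with any smooth
nonnegative transfer function of positive bounded slope, and by finite-state
Markov spiking neurons with such a transfer function when inhibition is slow
compared with the neuron.
\end{abstract}

\maketitle

Networks of inhibitory interneurons can produce gamma rhythms on their own
\cite{WB,BH}. In mean-field descriptions the rhythm is typically a limit cycle,
born from the asynchronous state at a Hopf bifurcation \cite{BH,RM}.

A limit cycle keeps its phase forever, whereas cortical correlograms are damped
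\cite{KS}. Finite-size noise produces damping, but this damping vanishes as the
network grows \cite{BH}. Battaglia, Brunel and Hansel \cite{BBH} proposed a
collective explanation. In their simulations of a threshold-linear rate model
and of conductance-based networks, excitation between two oscillating columns
produced chaos and decorrelation. They conjectured that this is a general
property of networks whose rhythm is due to local inhibition. A proof has to
work without knowing the neuron model. It also has to establish more than chaos,
because a chaotic oscillation can keep most of its power in a sharp spectral
line.

Here we give a sufficient condition for decorrelation that involves only the
input-output properties of one isolated column. It applies close to the onset of
the rhythm and to slow excitatory synapses. We show that the amplitudes and the
phase difference of the two columns can then follow a Lorenz attractor, and that
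their common phase becomes unpredictable. We next verify the condition for broad
classes of rate models and of spiking neurons.

We describe a column by
\begin{equation}\label{col}
\dot{\mathbf x}(t)=F(\mathbf x_t,u(t)),\qquad r(t)=P(\mathbf x_t,u(t)),
\end{equation}
where $\mathbf x\in\mathbb R^d$ is its state, $\mathbf x_t$ the history of
$\mathbf x$ over a bounded interval, $u$ the excitatory input and $r$ the output
rate. The functionals $F$ and $P$ are $C^\infty$ and include all local
interactions. Two copies excite each other through synapses of strength $K_1>0$,
rise time $\tau_1$, decay time $\tau_2$ and delay $\bar D$:
\begin{equation}\label{syn}
\tau_1\dot y_i=-y_i+r_i,\qquad
\tau_2\dot u_i=-u_i+h+K_1\,y_j(t-\bar D),\qquad \{i,j\}=\{1,2\}.
\end{equation}
The drive $h$ is constant. The correlogram $C^L_{ij}(t)$ is the correlation
coefficient of $r_i(t')$ and $r_j(t'+t)$, for $t'$ uniform in $[0,L]$.

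Our hypotheses concern a single column.

(H1) At the constant input $u=u_*$, a stationary state of rate $r_*$ undergoes a
supercritical Hopf bifurcation. It has simple eigenvalues $\pm i\omega$, its
other eigenvalues have negative real part, and the normal form is
$\dot z=[i\omega+\beta(u-u_*)-\ell|z|^2]z$ with $\re\beta\ne0$ and $\re\ell>0$.

(H2) The linear response $G(\lambda)$ of $r$ to $u$ has a nonzero residue $g$ at
$\lambda=i\omega$. The frequency of the cycle, as a function of $u$, has a
nonzero slope $\Omega'$ at onset.

(H3) $R'>|\chi|$, where $R'$ and $\chi$ are the slopes at $u_*$ of the mean rate
on the cycle and of the stationary rate.

To leading order the rate, averaged over the phase of $z$, is
$r_*+\chi(u-u_*)+\rho|z|^2$ for some real $\rho$. Hence
\begin{equation}\label{slopes}
R'=\chi+\rho\,\frac{\re\beta}{\re\ell},\qquad
\Omega'=\frac{\im(\beta\bar\ell)}{\re\ell}.
\end{equation}

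\stmt{Theorem 1}{Assume (H1)--(H3) and let $\eta>0$. There are a nonempty open
set $\mathcal V\subset(0,\infty)^3\times\mathbb R$, a number $\tau_*$, and a
continuous function $\mathcal E:[0,\infty)\to\mathbb C$ with $\mathcal E(0)=1$
and $\mathcal E(s)\to0$ as $s\to\infty$, with the following property. Let
$(K_1,\bar D,\tau_1,h_1)\in\mathcal V$, $\tau_2>\tau_*$ and
$h=u_*-K_1r_*+h_1/\tau_2$. Then Eqs.~\eqref{col}--\eqref{syn} have a compact
attracting set $\Lambda$, contained in a six-dimensional attracting center
manifold $M$, such that:

(a) Every orbit in $\Lambda$ has a positive largest Lyapunov exponent.

(b) For Lebesgue-almost every initial state in a neighborhood of $\Lambda$ in
$M$, all $i,j\in\{1,2\}$ and all $t\ge0$,
\begin{equation}\label{main}
\limsup_{L\to\infty}\Big|C^L_{ij}(t)-
\re\big[e^{i\omega t}\mathcal E(t/\tau_2)\big]\Big|\le\eta .
\end{equation}

(c) A column whose input is held at any value taken by $u_i$ on $\Lambda$ has a
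stable limit cycle.}

These parameters $(K_1,\bar D,\tau_1,\tau_2,h)$ form an open set, which by (a)
contains no periodic windows of $\Lambda$. Every solution that starts near
$\Lambda$ converges to a solution on $M$ and shares its long-time correlograms.
By (b), the crosscorrelation at zero lag is at least $1-\eta$, whereas all
correlograms stay below $2\eta$ in modulus beyond a finite lag. By (c), this
loss of coherence is caused by the interaction.

The proof has four steps. We derive amplitude equations, find a Lorenz attractor
in them, prove that the phase over this attractor is unpredictable, and carry
this property back to the original equations. We shift variables so that the
stationary state, $u_*$ and $r_*$ are zero, and scale $z$ so that $\re\ell=1$.
Fix $\vartheta>0$, to be chosen later, and put $\epsilon=\vartheta/\tau_2$ and
$h=\epsilon b$. Primes on variables denote derivatives in the slow time
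$s=\epsilon t$. The amplitude equations are
\begin{equation}\label{amp}
z_i'=(\beta U_i-\ell|z_i|^2)z_i+\kappa z_j,\qquad
\vartheta U_i'=-U_i+b+K_1(\chi U_j+\rho|z_j|^2),
\end{equation}
with
\begin{equation}\label{kappa}
\kappa=\frac{K_1\,g\,e^{-i\omega\bar D}}{i\omega\vartheta\,(1+i\omega\tau_1)} .
\end{equation}

\stmt{Lemma 1}{For small $\epsilon$ there is an attracting center manifold $M$,
with coordinates $(z_1,z_2,U_1,U_2)$, on which the vector field is the sum of
the rotation $z_i'=i(\omega/\epsilon)z_i$, the field \eqref{amp}, and a
remainder. As $\epsilon\to0$ the remainder tends to zero in every $C^k$ on
bounded sets, locally uniformly in $(K_1,\bar D,\tau_1,b)$. Moreover
$u_i=\epsilon[U_i+o(1)]$ and $r_i=\sqrt\epsilon\,[\re(a_0z_i)+o(1)]$, with
$a_0\ne0$.}

\pf Treat $\epsilon$ and $\epsilon h$ as small parameters. At $\epsilon=0$ the
$u_i$ are constant and the columns are uncoupled. The critical eigenvalues are
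$0$ and $\pm i\omega$, each double, and the rest of the spectrum is stable. For
each $k$ the center manifold theorem \cite{HVL} gives a locally invariant
six-dimensional manifold, of class $C^k$ in the variables and the small
parameters, which attracts with asymptotic phase. The bounds are locally uniform
in $(K_1,\bar D,\tau_1)$, since $\bar D$ enters only through the bounded
bilinear term $\epsilon y_j(t-\bar D)$.

Give $z_i$ weight 1 and $u_i,h,\epsilon$ weight 2, and write $O_n$ for terms of
weight at least $n$. At $\epsilon=0$ the expansion of the manifold is the
product of those of the two columns. Put each column in Hopf normal form. The
origin is stationary for all $\epsilon$ when $h=0$, so
\begin{align*}
\dot z_i&=(i\omega+\beta u_i-\ell|z_i|^2)z_i+\epsilon\,l_i(z,\bar z)+O_4,\\
\vartheta\dot u_i&=\epsilon\big[-u_i+h+K_1\big(\chi u_j+\rho|z_j|^2
+\re(a_1z_j+a_2z_j^2)\big)+O_3\big],
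\end{align*}
with $l_i$ linear. The coefficients $\chi$ and $\rho$ appear because $y_j$ and
$r_j$ have the same mean on stationary and periodic solutions. Subtracting
$(\epsilon K_1/\vartheta)\re[a_1z_j/(i\omega)+a_2z_j^2/(2i\omega)]$ from $u_i$
removes the terms in $a_1$ and $a_2$. Adding to $z_i$ a term
$\epsilon\times(\text{linear in }\bar z)$ removes $\bar z$ from $l_i$. These
changes otherwise affect only the remainders.

By symmetry, $l_i=\kappa_0z_i+\kappa_1z_j$ now. The in-phase and anti-phase
eigenvalues of \eqref{col}--\eqref{syn} solve
\[
(1+\lambda\tau_1)(\epsilon+\vartheta\lambda)
=\pm\epsilon K_1e^{-\lambda\bar D}G(\lambda),
\]
so those near $i\omega$ are $i\omega\pm\epsilon\kappa+O(\epsilon^2)$. Hence
$\kappa_0=0$ and $\kappa_1=\kappa$. Replacing $(z_i,u_i)$ by
$(\sqrt\epsilon z_i,\epsilon U_i)$ gives \eqref{amp} with a remainder
$O(\sqrt\epsilon)$. We let the smoothness $k$ of the manifold grow slowly as
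$\epsilon\to0$. Finally, $a_0$ is proportional to the rate component of the
critical eigenvector, which is a factor of $g\ne0$.\eop

We now look for chaos in \eqref{amp}. Call a $C^3$ flow in a three-dimensional
trapping region a \emph{Lorenz flow} if it has the following two properties of
the geometric Lorenz model.

(L1) Its attractor contains a single equilibrium, a saddle $O$. It has a
dominated splitting $E^s\oplus E^{cu}$, with the line $E^s$ uniformly contracted
and area in $E^{cu}$ uniformly expanded.

(L2) All orbits outside the stable manifold of $O$ meet a cross-section. On the
attractor, the quotient of the return map by the stable foliation is a map
$f:[-1,1]\setminus\{0\}\to(-1,1)$. The leaf $0$ lies in the stable manifold of
$O$, and $f(0^+)=-f(0^-)=\pm1$. Each branch is monotone and expands lengths by a
factor at least $\varsigma>\sqrt2$.

The stable foliation of such a flow is absolutely continuous. The flow has
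exactly one SRB measure $\nu$, that is, one invariant probability with
absolutely continuous conditional measures on unstable manifolds \cite{APPV}.

We use the following known fact. \emph{For some $\alpha_1,\alpha_2>0$ the
Shimizu--Morioka system
\begin{equation}\label{SM}
\dot X=Y,\qquad \dot Y=X-\alpha_1Y-XZ,\qquad \dot Z=-\alpha_2Z+X^2
\end{equation}
is a Lorenz flow with $O=0$, and so are its $C^3$-small perturbations that
commute with $(X,Y)\mapsto(-X,-Y)$.} Capi\'nski, Turaev and Zgliczy\'nski
\cite{CTZ} proved, with computer assistance, that \eqref{SM} unfolds a
homoclinic butterfly with zero saddle value and separatrix value $0<|A|<2$. Such
an unfolding contains geometric Lorenz attractors whose rescaled return maps
approach $x\mapsto\pm(a|x|^{1-\varepsilon}-1)\operatorname{sgn}x$ as
$\varepsilon\to0$, for any chosen $a\in(\max\{1,|A|\},2)$. See \cite{Rob} and,
in \cite{OT}, Theorem 2 and Eqs.~(7)--(11). We take $a>\sqrt2$.

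\stmt{Lemma 2}{For small $\delta>0$, and then small $\vartheta>0$, there are
$(K_1,\bar D,\tau_1,b)$ for which \eqref{amp} has a normally attracting forward
invariant manifold $\mathcal B\times S^1$ carrying a flow
\begin{equation}\label{skew}
\xi'=V(\xi),\qquad \Theta'=\zeta(\xi),\qquad \Theta=\arg(z_1+z_2).
\end{equation}
The flow of $V$ is a Lorenz flow, and it has a periodic orbit $\mathcal C$ with
\begin{equation}\label{nonres}
\int_{\mathcal C}\big(\zeta-\zeta(O)\big)\,ds\notin2\pi\mathbb Z .
\end{equation}
On this manifold $U_i\re\beta>0$ and $z_i=z_*e^{i\Theta}(1+O(\delta))$, with a
constant $z_*>0$.}

\pf We take $K_1$ close to $1/R'$, so that $|K_1\chi|<1$ by (H3). For small
$\vartheta$, any prescribed $\kappa\ne0$ is obtained from \eqref{kappa} by
choosing $\tau_1>0$ and $\bar D\in(0,2\pi/\omega]$. We may therefore regard
$\kappa$ as a free parameter.

First set $\vartheta=0$ in \eqref{amp} and eliminate the $U_i$. With
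$S_\pm=|z_1|^2\pm|z_2|^2$ and $B=2\beta b/(1-K_1\chi)$, we obtain
\[
z_{1,2}'=\tfrac12(B-p_+S_+\mp p_-S_-)\,z_{1,2}+\kappa z_{2,1},\qquad
p_\pm=\ell\mp\frac{\beta K_1\rho}{1\mp K_1\chi},\qquad
\re p_\pm=\frac{1\mp K_1R'}{1\mp K_1\chi}.
\]
Thus $\re p_->0$, while $\re p_+$ decreases to zero as $K_1$ increases to
$1/R'$: excitation cancels the saturation of the total amplitude. At that point
$\im p_+=-\Omega'/\re\beta\ne0$.

Put $w=w_1+iw_2=(z_1-z_2)/(z_1+z_2)$ and $-2\kappa=\gamma+iJ$. Then
$S_-=2S_+w_1/(1+|w|^2)$ and
\begin{align*}
w'&=(\gamma+iJ)w-\tfrac12p_-S_-(1-w^2),\\
S_+'&=\Big(\re B-S_+\re p_+-\gamma\,\frac{1-|w|^2}{1+|w|^2}\Big)S_+
      -S_-^2\re p_-,\\
\Theta'&=\tfrac12\im\big(B+2\kappa-p_+S_+-p_-S_-w\big).
\end{align*}
Define $c=\im p_-/\re p_-$, $\alpha=2\re p_+/\re p_-$, and $\sigma$ by
$S_+\re p_-=2(1+\sigma)$. Choose $b$ so that $\re B=\gamma+\alpha$. We find
\begin{align*}
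w_1'&=(\gamma-2)w_1-Jw_2-2\sigma w_1+O(|w|^3),\\
w_2'&=(J-2c)w_1+\gamma w_2-2c\sigma w_1+O(|w|^3),\\
\sigma'&=(1+\sigma)\big[-\alpha\sigma-8(1+\sigma)w_1^2+2\gamma|w|^2
         +O(|w|^4)\big].
\end{align*}
The linear part in $w$ has trace $2\gamma-2$ and determinant
$\gamma(\gamma-2)+J(J-2c)$. Both vanish if $\gamma=1$ and $J^2-2cJ-1=0$.
Whatever the value of $c$, the roots of this quadratic are real and simple, with
product $-1$. Let $J_0$ be a root with $|J_0|\ge1$, for $K_1=1/R'$.

By the implicit function theorem we can choose $K_1,\gamma,J$ within
$O(\delta)$ of $1/R',1,J_0$ so that $\alpha=\alpha_2\delta$, the trace is
$-\alpha_1\delta$ and the determinant is $-\delta^2$. The variable
$\tilde w=(\gamma-2)w_1-Jw_2$ satisfies
\[
\tilde w'=\delta^2w_1-\alpha_1\delta\,\tilde w
+\big(1+J_0^2+O(\delta)\big)\sigma w_1+O(|w|^3).
\]
Since $6-2J_0^{-2}\ge4$, we may define $a_*>0$ by
$a_*^{-2}=(1+J_0^2)(6-2J_0^{-2})$. This sign, which holds for every column, is
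what makes the result independent of the model. Set
\[
w_1=a_*\delta^{3/2}X,\qquad \tilde w=a_*\delta^{5/2}Y,\qquad
\sigma=-\frac{\delta^2Z}{1+J_0^2}.
\]
Then $w_2=-w_1/J_0+O(\delta^{5/2})$, so
$\sigma'=-\alpha\sigma-(6-2J_0^{-2})w_1^2+O(\delta^4)$. In the time $\delta s$,
the point $\xi=(X,Y,Z)$ therefore obeys \eqref{SM} up to terms $O(\delta)$ in
$C^3$ on bounded sets. Exchange of the columns acts as $(X,Y)\mapsto(-X,-Y)$.
Hence we have a Lorenz flow for small $\delta$.

Fix a periodic orbit $\mathcal C_0$ in the attractor of \eqref{SM}. It is
hyperbolic and continues to an orbit $\mathcal C$. By the equation for $\Theta$,
the integral in \eqref{nonres} equals
\[
\delta\,\frac{\im p_+}{(1+J_0^2)\re p_-}\int_{\mathcal C_0}Z+O(\delta^2).
\]
As $\alpha_2\int_{\mathcal C_0}Z=\int_{\mathcal C_0}X^2>0$, its modulus lies in
$(0,2\pi)$ for small $\delta$. The formula for $z_i$ follows from the sizes of
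$w$ and $\sigma$. Also $U_i\re\beta=|z_i|^2+\frac12+O(\delta)>0$.

Finally, fix $\delta$. The fast equations for the $U_i$ have eigenvalues
$(-1\pm K_1\chi)/\vartheta<0$. Apply Fenichel's theorem \cite{Fen} to the
quotient of \eqref{amp} by rotations. For small $\vartheta$ it gives a
symmetric, normally attracting slow manifold on which the equations are
$C^3$-close to those just studied. All the stated properties persist.\eop

We turn to the phase. Let $\Psi_s$ be the flow of \eqref{amp} at the parameters
of Lemma 2, let $T=\Psi_1$, and let $\mu=\nu\times d\Theta/2\pi$. The Pinsker
algebra $\Pi$ of $(T,\mu)$ is the $\sigma$-algebra of its largest factor of zero
entropy. It contains the remote past of every finite partition. We use two
theorems of Ledrappier and Young on $C^2$ diffeomorphisms \cite{LY}. First,
$\Pi$-measurable functions are constant on stable manifolds and on unstable
manifolds, outside a null set. Second, an invariant measure whose entropy equals
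the integrated sum of its positive exponents is an SRB measure, with positive
conditional densities. In the next proof, the use of the divergent return time
is borrowed from Luzzatto, Melbourne and Paccaut \cite{LMP}, and the covering
argument from Williams \cite{Wil}.

\stmt{Lemma 3}{$\mathbb E_\mu[e^{i\Theta}\mid\Pi]=0$.}

\pf Suppose that $H=\mathbb E_\mu[e^{i\Theta}\mid\Pi]\ne0$. Rotations commute
with $T$ and preserve $\mu$, so $H$ is $e^{i\Theta}$ times a function of $\xi$.
Besides this we use only that $H$ is bounded and constant on stable and unstable
manifolds. Subtracting a constant from $\zeta$ does not change these manifolds,
so we assume $\zeta(O)=0$. Averaging $H$ along the flow against a narrow smooth
kernel preserves these properties and leaves it nonzero. The function
$H_\xi(s)=H(\Psi_s(\xi,0))$ is then bounded and continuous on $\mathbb R$, for
$\xi$ in an invariant set $\mathcal G$ of full $\nu$-measure.

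Let $(\tau,\varphi)\in\mathbb R^2$ act on functions of $s$ by
$\psi\mapsto e^{-i\varphi}\psi(\cdot+\tau)$, and write $\xi(s)$ for the orbit of
$\xi$. Moving $\xi$ along its orbit for a time $\tau$ transforms $H_\xi$ by
$(\tau,\int_0^\tau\zeta(\xi(s))\,ds)$. Moving from $\xi\in\mathcal G$ to
$\tilde\xi\in\mathcal G$ on the same strong stable manifold transforms it by
\[
\Big(0,\ \int_0^\infty\big[\zeta(\xi(s))-\zeta(\tilde\xi(s))\big]\,ds\Big).
\]
The same holds on strong unstable manifolds, with $-\infty$ as upper limit.
These integrals converge exponentially. They are continuous on each local
unstable manifold, and jointly continuous along the local stable foliation.

Choose a curve in the cross-section transverse to the stable leaves, and
parametrize it by $x\in[-1,1]$. When the leaf $x$ meets $\mathcal G$, transport
$H_\xi$ to this curve by the rules above and call the result $H_x$. Then
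\[
H_{f(x)}=(\tau(x),\varphi(x))\,H_x ,
\]
where $\tau$ and $\varphi$ are the return time and the phase increment,
corrected by bounded continuous transport terms. Both are continuous for
$x\ne0$, and $\tau(x)\to\infty$ as $x\to0$. The function $\varphi$ is bounded,
because $\zeta(O)=0$ and the distance to a saddle has bounded integral during a
passage near it. The transport terms cancel along a periodic orbit.

Since $\nu$ is SRB, there is a local unstable curve, almost all of whose points
lie in $\mathcal G$, on which $H_\xi\not\equiv0$. Carry a piece of it to the
section and project it along stable leaves. We obtain an interval and a fixed
$\psi\not\equiv0$ such that, for almost every $x$ in the interval, $H_x$ is the
image of $\psi$ by an element of $\mathbb R^2$ depending continuously on $x$.
Choose $\varpi$ in the support of the distributional Fourier transform of
$\psi$. If $(\tau,\varphi)$ fixes $\psi$, then $e^{i(\varpi\tau-\varphi)}=1$. We
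may therefore define $v(x)=e^{i(\varpi\tau-\varphi)}$ whenever
$H_x=(\tau,\varphi)\psi$. It satisfies
\begin{equation}\label{cob}
v(f(x))=e^{i[\varpi\tau(x)-\varphi(x)]}\,v(x).
\end{equation}

Let $\mathcal O$ be the largest open subset of $(-1,1)$ on which $v$ is defined
almost everywhere and has a continuous version. It is nonempty, and
$f(\mathcal O\setminus\{0\})\subset\mathcal O$ by \eqref{cob}. Let $I$ be a
longest component of $\mathcal O$, of length $l$. A component that misses $0$
has length at most $l/\varsigma$, so $0\in I$. The image of the longer side of
$I$ has length at least $\varsigma l/2>l/\varsigma$, so it lies in $I$. This
image ends at $1$ or $-1$. Hence the longer side has length 1 and
$l\ge\varsigma$. The image of the other side ends at the opposite endpoint, and
it overlaps $I$ because $l+\varsigma(l-1)\ge\varsigma^2>2$. Thus
$\mathcal O=(-1,1)$.

The continuous version of $v$ has modulus one and satisfies \eqref{cob} for
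$0<|x|<1$. Apply \eqref{cob} twice and let $x\to0^+$. Both $v(x)$ and
$v(f^2(x))$ converge, since $f(\pm1)\in(-1,1)$. So
$e^{i[\varpi\tau(x)-\varphi(x)]}$ converges. As $\tau$ tends continuously to
infinity and $\varphi$ is continuous and bounded, $\varpi=0$. Multiplying
\eqref{cob} along $\mathcal C$ now contradicts \eqref{nonres}.\eop

The remainder in Lemma 1 breaks the rotation symmetry, and it need not be
negligible at long lags. We control it through entropy, in the spirit of
Ornstein's finitely determined processes \cite{Orn}. Write $\mathsf h$ for
metric entropy. We need two more known results, which apply here after cutting
off the vector fields outside a bounded set.

(E1) Let a $C^1$ diffeomorphism $T$ have an attracting set with a dominated
splitting $E^s\oplus E^{cu}$. For Lebesgue-almost every point of its basin,
every limit $m$ of the empirical measures satisfies
$\mathsf h(T,m)\ge\int\log|\det DT|_{E^{cu}}|\,dm$ \cite{CYZ}.

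(E2) Let $T_n\to T$ in every $C^k$ and let $\eta_0>0$. There is $d_0>0$ such
that, for large $n$,
$\mathsf h(T_n,m)\le\mathsf h(T_n,m,\mathcal P)+\eta_0$ for every invariant $m$
and every finite partition $\mathcal P$ of diameter less than $d_0$ \cite{Yom}.

Take any sequence $\epsilon_n\to0$, and any sequence of parameters
$(K_1,\bar D,\tau_1,b)$ converging to those of Lemma 2. Let $\Psi^n_s$ be the
exact flow on $M$ and put $\omega_n=\omega/\epsilon_n$. Define
\[
\mathcal E_0(s)=\int e^{i(\Theta\circ\Psi_s-\Theta)}\,d\mu .
\]

\stmt{Lemma 4}{We have $\mathcal E_0(s)\to0$ as $s\to\infty$. For large $n$, the
flow $\Psi^n$ has an attracting set $\Lambda_n$, close to the attractor of
\eqref{skew}, on which every orbit has a positive exponent. Let $\mu_n$ be any
limit of the time averages along an orbit starting in a trapping neighborhood,
outside a certain Lebesgue-null set. Then, uniformly in $s\ge0$,
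\begin{equation}\label{unif}
\int e^{i(\Theta\circ\Psi^n_s-\Theta)}d\mu_n-e^{i\omega_ns}\mathcal E_0(s)\to0,
\qquad
\int e^{i(\Theta\circ\Psi^n_s+\Theta)}d\mu_n\to0 ,
\end{equation}
and $\mu_n\to\mu$.}

\pf Rotations commute with \eqref{amp}. Passing to the rotating frame, Lemma 1
shows that $\Psi^n_s$ followed by the rotation of angle $-\omega_ns$ converges
to $\Psi_s$ in every $C^k$, uniformly for bounded $s$. Choose multiples
$s_n\to1$ of $2\pi/\omega_n$. Then $T_n=\Psi^n_{s_n}\to T$ in every $C^k$.

The derivative of $\Psi$ is triangular over that of its quotient by rotations,
and is the identity in the $\Theta$ direction. The line $E^s$ and the two
directions normal to the slow manifold therefore lift to a contracted bundle. It
is dominated by the three-dimensional bundle spanned by $E^{cu}$ and
$\partial_\Theta$, in which volume grows at the rate of area in $E^{cu}$. A
rotation-invariant trapping neighborhood, the dominated splitting and the volume
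expansion all persist for large $n$, as in \cite{TS}. This gives $\Lambda_n$ and
the positive exponents. Let $j_n$ and $j$ be the logarithmic Jacobians of $T_n$
and $T$ on the three-dimensional bundles.

\emph{Convergence of measures and entropies.} The measure $\mu_n$ is the average
over $s\in[0,s_n]$ of the images by $\Psi^n_s$ of a limit of empirical measures
of $T_n$. These images all have the same entropy and the same integral of $j_n$.
By (E1), $\mathsf h_n:=\mathsf h(T_n,\mu_n)\ge\int j_n\,d\mu_n$.

Suppose $\mu_n\to\tilde\mu$ along a subsequence. Invariance under
$\Psi^n_{\theta/\omega_n}$ shows that $\tilde\mu$ is invariant under the
rotation of angle $\theta$, and then also under $\Psi$. So
$\tilde\mu=\tilde\nu\times d\Theta/2\pi$ with $\tilde\nu$ invariant for the
Lorenz flow. The entropy of a partition with $\tilde\mu$-null boundary is upper
semicontinuous along the sequence. By (E2) and the continuity of dominated
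splittings,
\[
\int j\,d\tilde\mu\le\liminf\mathsf h_n\le\limsup\mathsf h_n
\le\mathsf h(T,\tilde\mu).
\]
The last term is the entropy of $\tilde\nu$, because the extension is isometric.
The point mass at $O$ has zero entropy and a positive rate of area growth. Any
other ergodic measure has a zero exponent along the flow, so its rate of area
growth is its only positive exponent. By Ruelle's inequality this rate bounds
its entropy. Thus $\tilde\nu$ has no atom at $O$ and equality holds throughout.
So $\tilde\nu$ is SRB and equals $\nu$. We conclude that $\mu_n\to\mu$ and
$\mathsf h_n\to\mathsf h(T,\mu)$.

Let $\mathcal Q$ be a finite partition with $\mu$-null boundary. Write $Q_a^b$
for the itinerary from time $a$ to time $b$, $\mathsf H$ for Shannon entropy,
and a subscript $n$ for quantities computed with $(T_n,\mu_n)$. Let $\mathcal P$
refine $\mathcal Q$, with null boundary and diameter less than $d_0$. The
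difference
\[
\mathsf h_n(\mathcal P)-\mathsf h_n(\mathcal Q)
=\inf_m m^{-1}\mathsf H_n(P_1^m\mid Q_1^m)
\]
has upper limit at most $\mathsf h(\mathcal P)-\mathsf h(\mathcal Q)$. Also
$\liminf\mathsf h_n(\mathcal P)\ge\mathsf h(\mathcal P)-\eta_0$ by (E2). Hence
$\liminf\mathsf h_n(\mathcal Q)\ge\mathsf h(\mathcal Q)-\eta_0$. Since $\eta_0$
is arbitrary, upper semicontinuity gives
\begin{equation}\label{ent}
\mathsf h_n(\mathcal Q)\to\mathsf h(\mathcal Q).
\end{equation}

\emph{Long lags.} Fix $\eta_1>0$. The functions
$e^{\pm i\Theta\circ\Psi^n_{-s}}$, $0\le s\le2$, are equicontinuous near the
attractor. Choose $\mathcal Q$ so fine that each of them, and each corresponding
function for $\Psi$, is within $\eta_1$ of a $\mathcal Q$-measurable function
bounded by 1. Let $a$ be this approximation of $e^{i\Theta}$, and $a_m$ its
value at time $m$. By Lemma 3 and reverse martingale convergence, there is $m$
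with $\|\mathbb E[a_m\mid Q_{-\infty}^0]\|_1\le2\eta_1$. Next choose $q$ so large
that
\[
\mathsf H(Q_1^m\mid Q_{-q}^0)-m\,\mathsf h(\mathcal Q)<\eta_1^2/2 .
\]
By \eqref{ent}, this also holds for $(T_n,\mu_n)$ when $n$ is large. The left
side is the mutual information of $Q_1^m$ and $Q_{-\infty}^0$ given $Q_{-q}^0$.
Pinsker's inequality therefore gives, for large $n$,
\[
\|\mathbb E_n[a_m\mid Q_{-\infty}^0]\|_1
\le\|\mathbb E_n[a_m\mid Q_{-q}^0]\|_1+\eta_1\le4\eta_1 .
\]
The last step holds because the middle norm involves finitely many itineraries,
and so converges to its value for $\mu$. It follows that
$|\int a_k\tilde a\,d\mu_n|\le4\eta_1$ for \emph{every} $k\ge m$ and every
$\mathcal Q$-measurable $\tilde a$ bounded by 1.

For $s\ge2m$ write $s=ks_n+\tilde s$, with $k\ge m$ and $0\le\tilde s<s_n$. By
invariance,
\[
\Big|\int e^{i(\Theta\circ\Psi^n_s\pm\Theta)}d\mu_n\Big|
=\Big|\int e^{i\Theta\circ T_n^k}\,e^{\pm i\Theta\circ\Psi^n_{-\tilde s}}
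\,d\mu_n\Big|\le6\eta_1 .
\]
The same argument gives $|\mathcal E_0(s)|\le6\eta_1$ for $s\ge2m$. For
$s\le2m$, \eqref{unif} follows from the convergence of the flows, from
$\mu_n\to\mu$, and from the rotation invariance of $\mu$. Since $\eta_1$ is
arbitrary, the lemma is proved.\eop

\noindent\textit{Proof of Theorem 1.} By Lemmas 1 and 2, on $\Lambda_n$ both
rates are proportional to $\cos(\Theta+\arg a_0)+O(\delta)+o(1)$. Put
$\mathcal E(s)=\mathcal E_0(\vartheta s)$. By Lemma 4, the correlograms of
$\mu_n$ differ from $\re[e^{i\omega t}\mathcal E(t/\tau_2)]$ by
$O(\delta)+o(1)$, uniformly in $t$. Choose $\delta$ so that the first error is
below $\eta/2$, and then $\vartheta$ as in Lemma 2. Every limit point of
$C^L_{ij}(t)$ is the correlogram of a limit of time averages. So (a) and (b)
hold for large $n$, and (c) holds because $u_i$ is small and $u_i\re\beta>0$.
The sequences of parameters and of orbits were arbitrary. Hence (a)--(c) hold
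for all large $\tau_2$, throughout a neighborhood $\mathcal V$ of the point
$(K_1,\bar D,\tau_1,\vartheta b)$ given by Lemma 2.\eop

It remains to show that local inhibition produces (H1)--(H3). The rate model of
a column with delayed inhibition $K_0<0$ is
\begin{equation}\label{rate}
\dot m=-m+r,\qquad r=\Phi(I),\qquad I=u+K_0\,m(t-D).
\end{equation}
More generally, let a neuron be a Markov chain on finitely many states, such as
voltage levels and channel configurations. Its generator $\mathsf L(I)/\tau_0$
is irreducible and smooth in the input $I$. Certain transitions are spikes, and
their rates in the various states form a vector $\mathsf n(I)/\tau_0$. In the
mean-field limit the distribution $\mathsf p$ of states obeys
\begin{equation}\label{markov}
\tau_0\dot{\mathsf p}=\mathsf p\,\mathsf L(I),\qquad
r=\mathsf p\cdot\mathsf n(I),
\end{equation}
with $m$ and $I$ as in \eqref{rate}. In this case $\Phi(I)$ denotes the
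stationary value of $r$ at constant $I$.

\stmt{Theorem 2}{Let $D>0$ and let $\Phi$ be smooth. Suppose that at some point
$I_*$,
\begin{equation}\label{phi}
\Phi'>0,\qquad\Phi''\ne0,\qquad\Phi'\Phi'''\le\Phi''^{\,2}.
\end{equation}
Such a point exists whenever $\Phi\ge0$ and $\Phi'$ is positive and bounded on
$\mathbb R$. Then \eqref{rate} satisfies (H1)--(H3) for some $K_0<0$, and so
does \eqref{markov} for all small $\tau_0$.}

\pf If $\Phi\ge0$ and $\Phi'$ is positive and bounded, then $\log\Phi'$ is
bounded above and not constant, hence not convex. So $(\log\Phi')''<0$ on an
interval. There $\Phi''$ vanishes at most once, which gives \eqref{phi}.

For \eqref{rate}, put $k=|K_0|\Phi'$, $p=\Phi''/\Phi'$ and $q=\Phi'''/\Phi'$ at
$I_*$, and take $u_*=I_*-K_0\Phi(I_*)$. The characteristic function is
$\Delta(\lambda)=1+\lambda+ke^{-\lambda D}$. As $k$ increases, stability is
first lost through a simple pair $\pm i\omega$, with $k^2=1+\omega^2$ and
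$\pi/2<\omega D<\pi$ \cite{Hayes}. This fixes $K_0$. The response
$G=(1+\lambda)\Phi'/\Delta$ has a nonzero residue at $i\omega$.

We compute the normal form by harmonic balance, as in \cite{RM}. Write
$u+K_0m-I_*=v_0+2\re(z+v_2z^2)$. The zeroth and second harmonics give
\[
v_0=\frac{u-u_*-kp|z|^2}{1+k},\qquad v_2=-\frac p2W,\qquad
\frac1W=\frac{\Delta(2i\omega)}{ke^{-2i\omega D}}
=1+\frac{1+3\omega^2-2i\omega^3}{k^3}.
\]
In particular $0<\im W\le\frac12$ and $\im W\le2\re W$. With
$\Gamma=D+(1-i\omega)/k^2$, the first harmonic gives
\[
\Gamma\beta=\frac p{1+k},\qquad
\Gamma\ell=\frac{kp^2}{1+k}+\frac{p^2W-q}2 .
\]
So $\re\beta$ has the sign of $p$, and $\re\ell$ has the sign of
\[
\Big(\frac{2k}{1+k}-\frac q{p^2}\Big)+\re W-\frac{\omega\im W}{1+Dk^2}.
\]
Put $x=\omega^2/k^2<1$. By \eqref{phi} the bracket is at least
$\omega^2/(1+k)^2>x/4$. Since $\omega D>1$, the subtracted term is less than
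$x\im W\le\frac12(1+x)\im W\le\re W+x/4$. Hence $\re\ell>0$, which proves (H1).
The ratio $\ell/\beta$ is not real, because $\im W\ne0$. So $\Omega'\ne0$, which
proves (H2). The mean rate is the mean of $m$, so the formula for $v_0$ gives
$\chi=\Phi'/(1+k)>0$ and $\rho=\chi p$. Thus $\rho\re\beta>0$, and (H3) follows
from \eqref{slopes}.

For \eqref{markov}, the generator is stable on vectors of zero sum. The
eigenvalues in the closed right half-plane are therefore the zeros of
$1+\lambda+|K_0|\hat\Phi(\tau_0\lambda)e^{-\lambda D}$. Here the linear response
$\hat\Phi$ of the chain is rational and bounded in that half-plane, and
$\hat\Phi(0)=\Phi'$. These zeros stay bounded as $\tau_0\to0$. In the limit the
critical pair crosses the axis transversally in $k$, because
$d\lambda/dk=1/(k\Gamma)$. By Rouch\'e's theorem and the implicit function
theorem, a small change of $K_0$ gives a simple imaginary pair and no other zero
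in the half-plane. The harmonic balance is as before, with
$\Phi',\Phi'',\Phi'''$ replaced by the responses of the chain of orders one to
three. These are built from its resolvent at $0$, $\pm i\tau_0\omega$ and
$\pm2i\tau_0\omega$, and converge to the static derivatives as $\tau_0\to0$. So
$\beta,\ell,\chi,\rho$ and $g$ converge, and (H1)--(H3) persist.\eop

The damping is therefore present in large networks of spiking neurons. Take $N$
such neurons per column, coupled all to all, each spike contributing an impulse
of mass $\tau_0/N$ to the right sides of the equations for $m_i$ and $y_i$.
Start from the synaptic histories of a solution covered by Theorem 1(b), and
draw the neuronal states independently from its $\mathsf p_i(0)$. The empirical
variables satisfy the integrated mean-field equations up to martingales of
variance $O(1/N)$ on bounded time intervals. By Gronwall's lemma they converge
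in probability to that solution, as in \cite{Kurtz}. Hence \eqref{main} holds
for the correlograms of the population firing intensities, with $N\to\infty$
taken before $L\to\infty$.

These results establish the generality conjectured in \cite{BBH} with respect to
the local network, but only in a restricted regime. The rhythm has small
amplitude, the excitatory synapses are slow, the open set of parameters may be
narrow, and other attractors may coexist. The decorrelation takes many cycles,
so we do not recover the fast damping seen in the simulations. At fixed
parameters we bound the residual correlation by $\eta$ and do not prove that it
vanishes. Smooth approximations of the threshold-linear function are covered,
but that function itself is not. For neurons with a continuous state space, a
center manifold theorem and a check of (H1)--(H3) would still be needed.

Earlier work found chaos numerically in particular models of coupled neural
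oscillators \cite{Bor,BBH,BaH}, and classified locked states of linearly coupled
Hopf normal forms \cite{AEK,RLS}. That \eqref{SM} is a normal form for a
symmetric triple zero eigenvalue, subject to sign conditions, is due to
\cite{VV,SST}. The strategy of rescaling to \eqref{SM} and invoking \cite{CTZ}
is used in \cite{KKST}. What is added here is that mutual excitation reaches
this bifurcation, with the right sign, for every column satisfying (H1)--(H3),
and that the correlograms of the full equations can be controlled at all lags.
The mechanism also yields a prediction. It operates when the loop gain $K_1R'$
approaches one, and it converts chaotic fluctuations of the rate into phase
drift through the slope $\Omega'$. Both $R'$ and $\Omega'$ can be measured on a
single column.

\end{document}
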